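# FedMut as Cross-Validation: Large Mutations Destabilize Memorization in Teacher–Student Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

FedMut (Hu et al. 2024) sends each client a randomly mutated copy of the global model. Its gains in accuracy are attributed to flat minima, but its analysis covers only strongly convex losses. This paper studies which minima FedMut selects in square-loss regression with an analytic $L$-layer model and $K$ clients, each running small-step gradient descent on $n$ samples. Up to a factor $O(KL)$, the stability of a zero-loss minimum is decided by the mutation range $\alpha$ times the *disagreement* between the clients' linearized training maps.

This criterion forces generalization. Consider a fully connected network with an analytic activation, a noiseless nonconstant analytic target, generic inputs in $\mathbb R^d$, and $K\ge d+5+(L-2)(n+1)$. Every linearly stable zero-loss minimum in a fixed compact set then has test error at most $C\alpha^{-\theta}$. The sample requirement is independent of the width, although $C,\theta>0$ need not be. If arbitrarily small noise decaying as $t^{-2}$ is added, the bound holds almost surely for any zero-loss limit in that set. A teacher network of the same depth with at most $n$ parameters stays locally attracting once there are order $\log\alpha$ local steps. Without mutation, every zero-loss minimum in the set is locally attracting. We do not prove convergence from an arbitrary initialization.

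## Introduction

Federated Learning (FL) trains one model on data held by many clients, usually by Federated Averaging (FedAvg) (McMahan et al. 2017). A large network can fit all of these data in many ways. Some fits recover the rule behind the labels, while others only memorize the samples. The training loss cannot tell them apart, so the choice falls to the dynamics of the algorithm.

FedMut (Hu et al. 2024) tries to influence this choice from the server. It adds a multiple of the latest global update to each dispatched model, with a random sign for every layer, so that the mutations sum to zero. Its authors argue that mutation expels the model from sharp minima and leaves it where the clients' flat regions overlap. Their theorem, however, concerns losses with a single minimum. Moreover, flatness alone cannot be a general explanation, since even the flattest fit can memorize (Wen, Li, and Ma 2023). *Which minima does mutation select, and why should they generalize?*

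Our answer is that mutation acts as a form of cross-validation. Near a common minimum, each client undoes the part of its mutation that its own data can detect. If all clients detect the same directions, the remainders cancel in the average, however sharp the minimum is. Otherwise a remainder survives and becomes the next mutation, so it can grow. Passing this test is very restrictive. It means that one client's data already constrain nearly every direction that matters to the others.

The contributions are as follows. They concern square loss, analytic models, full participation and small-step local gradient descent.

- We prove a two-sided stability criterion for zero-loss minima in terms of client disagreement. With arbitrarily small added noise, FedMut almost surely avoids all minima that violate it by a sufficient factor (Theorem 1).
- For fully connected networks of any depth and width, with noiseless generic data and enough clients, we prove that the stable zero-loss minima in a compact set have test error $O(\alpha^{-\theta})$. A narrow teacher remains attracting given enough local steps (Theorem 2).
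- For two-layer polynomial networks with i.i.d. log-concave inputs, we give an explicit $1/\alpha$ bound, plus a term for label noise. It depends on the width only through a weight norm (Theorem 3).

## Preliminaries

### Problem Definition

There are $K$ clients, with $K$ even. Client $i$ holds $n$ samples $(x_{ij},y_{ij})\in\mathbb R^d\times\mathbb R$, and $N=Kn$. The model $h(w,x)$ has parameters $w\in\mathbb R^p$, split into $L$ layers with coordinate projections $\Pi_1,\dots,\Pi_L$. Define

$$r_i(w)=n^{-1/2}\big(h(w,x_{ij})-y_{ij}\big)_{j\le n},\qquad f_i=\tfrac12|r_i|^2,\qquad J_i=Dr_i,\qquad H_i=J_i^\top J_i .$$

A bar denotes an average over clients. An *interpolator* is a common zero of the $f_i$. At an interpolator, $H_i$ is the Hessian of $f_i$.

Let $T_i$ perform $E$ gradient steps on $f_i$ with learning rate $\eta$. Given $w_0,w_1$, put $g_t=w_t-w_{t-1}$ and

$$w_{t+1}=\frac1K\sum_{i=1}^K T_i\big(w_t+\alpha S_{i,t}\,g_t\big)+\frac{\nu}{t^2}\,\xi_t,\qquad S_{i,t}=\sum_{l=1}^L v^i_{l,t}\Pi_l. \tag{1}$$

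For each layer and round, $(v^i_{l,t})_{i\le K}$ is uniform among the $\pm1$ vectors with sum zero. Each $\xi_t$ is uniform on the unit sphere, and all these draws are independent.

With $\nu=0$, Equation (1) is the FedMut rule after its finite warm-up stage. With $\alpha=\nu=0$ it is FedAvg. We need $\nu>0$ only for almost-sure avoidance, and any positive value suffices.

At an interpolator $w$, the derivative of $T_i$ is $M_i=(I-\eta H_i)^E$. We define the *disagreement*

$$\Delta(w)=\max_{i,j}\|M_i-M_j\|. \tag{2}$$

The linearization of noiseless FedMut at $w$ is

$$u_{t+1}=\bar Mu_t+\alpha Z_t(u_t-u_{t-1}),\qquad Z_t=\frac1K\sum_iM_iS_{i,t}. \tag{3}$$

Following Wu, Ma, and E (2018), we call $w$ *linearly stable* if $\sup_t\mathbb E|u_t|^2<\infty$ for all $u_0,u_1$.

We call $w$ *attracting* if for each $\epsilon>0$ there is a $\delta>0$ with the following property. Whenever $|w_0-w|$, $|w_1-w|$ and $\nu$ are at most $\delta$, every realization of (1) stays within $\epsilon$ of $w$ and converges to an interpolator.

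For a target $h^\star$ and a test distribution $P$, the test error is $\mathcal R(w)=\int(h(w,x)-h^\star(x))^2\,dP(x)$.

### Related Work

Explanations of why a fitted network generalizes fall into three groups that are relevant here: flatness-based, stability-based and geometry-based.

The flatness-based explanation motivates FedMut and sharpness-aware FL (Qu et al. 2022; Caldarola, Caputo, and Ciccone 2022). The flattest fits provably recover low-rank matrices (Ding et al. 2024). On the other hand, sharp minima can generalize (Dinh et al. 2017), and the flattest ones can fail (Wen, Li, and Ma 2023). Parascandolo et al. (2021) proposed that good minima have consistent curvature across environments. Our disagreement is a version of their idea.

The stability-based works ask which minima an algorithm can retain. Minima that are stable for SGD have controlled input gradients (Ma and Ying 2021). They generalize in certain two-layer and diagonal networks (Wu and Su 2023), and there are related results for gradient descent on univariate networks (Qiao et al. 2024). Chemnitz and Engel (2024) relate a Lyapunov exponent to the actual limits of SGD. They assume linearly independent sample gradients, which fails at the teacher networks considered here.

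The geometry-based works study the set of fits. Zhang et al. (2024) show that a teacher can be recovered within the model linearized at the teacher, once the sample size reaches its *model rank*. Randomly chosen fits also generalize when the teacher is narrow (Buzaglo et al. 2024; Yoshida, Ishikawa, and Imaizumi 2025).

The generalization bounds of the second group concern shallow models and decrease with the sample size. The third group does not analyze a training algorithm. To our knowledge, no earlier result shows that stability under a training algorithm forces arbitrarily small test error in deep nonlinear networks at a fixed, width-independent sample size, while the teacher remains stable.

## Our Analysis of FedMut

### Motivation

Since $\sum_iS_{i,t}=0$, we can write $Z_t=\frac1K\sum_i(M_i-M_1)S_{i,t}$. Thus, to first order, mutation does not respond to curvature that the clients share. For large $E$, the matrix $M_i$ is close to the projection onto the flat directions of client $i$. Small disagreement then means that the clients' flat regions are tangent to one another.

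### Overview

The argument has three steps.

❶ **Step 1 (Stability implies agreement).** Mutation amplifies disagreement, so a stable interpolator has $\Delta=O(KL/\alpha)$.

❷ **Step 2 (Agreement implies low rank).** One client constrains at most $n$ directions. Hence the global Hessian is within $\Delta/\eta$ of rank $n$.

❸ **Step 3 (Low rank implies recovery).** On generic data, an interpolating network of Hessian rank at most $n$ computes the same function as a narrow network. That network has too few parameters to fit all $N$ samples by accident.

### Stability Analysis

**Assumption 1.** The model $h$ is real analytic on $\mathbb R^p\times\mathbb R^d$.

This covers networks with tanh, sigmoid, softplus, GELU or polynomial activations.

**Theorem 1.** *(Selection rule of FedMut) Let Assumption 1 hold, with arbitrary data.*

*(a) An interpolator with $\eta\max_i\|H_i\|\le1$ and $\alpha\Delta\le1/4$ is attracting and linearly stable.*

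*(b) An interpolator with $\alpha\Delta>\sqrt2\,KL$ is not linearly stable.*

*(c) Let $\nu>0$. From any initialization, almost surely, (1) does not converge to any interpolator with $\alpha\Delta\ge300KL$.*

The interpolators need not form a manifold. The threshold in (c) depends on neither $\nu$ nor $p$.

### Generalization Analysis

**Assumption 2.** The labels are $y_{ij}=h^\star(x_{ij})$ for a real analytic $h^\star$ on $\mathbb R^d$. The test distribution $P$ has compact support.

**Assumption 3.** One of the following holds.

- (A) Both $h(w,\cdot)$ and $h^\star$ are linear in $x$. The dependence on $w$ is unrestricted, and $K\ge2$.
- (B) The model is a fully connected network with biases, an analytic activation $\sigma$, an affine output, and $L-1\ge1$ hidden layers of arbitrary widths. The target is nonconstant, and $K\ge d+5+(L-2)(n+1)$.

**Assumption 4.** The set $\mathcal W\subset\mathbb R^p$ is compact, and $\eta\|H_i(w)\|\le1$ for all $i$ and all $w\in\mathcal W$.

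The *model rank* of $w$ is the dimension of the span of the functions $\partial_{w_k}h(w,\cdot)$ (Zhang et al. 2024).

**Theorem 2.** *(Generalization of FedMut) Let Assumptions 1–3 hold. For Lebesgue-almost every choice of the $N$ inputs, and all $\mathcal W,\eta$ satisfying Assumption 4, there are $C,\theta>0$, independent of $\alpha$, $E$ and $\nu$, such that the following hold.*

*(i) For $\alpha>0$, every linearly stable interpolator $w\in\mathcal W$ has $\mathcal R(w)\le C\alpha^{-\theta}$.*

*(ii) For $\alpha,\nu>0$ and any initialization, almost surely, if (1) converges to an interpolator $w\in\mathcal W$, then $\mathcal R(w)\le C\alpha^{-\theta}$.*

*(iii) Suppose that $w^\star$, fixed before the inputs are chosen, computes $h^\star$, has model rank at most $n$, and lies in $\mathcal W$. Then $w^\star$ is attracting and linearly stable whenever $E\ge C\log(2+\alpha)$.*

*(iv) For $\alpha=0$, every interpolator in $\mathcal W$ is attracting.*

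*Without Assumption 3, parts (iii) and (iv) still hold. Parts (i) and (ii) then hold with the conclusion that $|\nabla_xh(w,x)-\nabla h^\star(x)|^2\le C\alpha^{-\theta}$ at all but at most $n$ of the training inputs.*

Theorem 2 allows each client to draw inputs independently from its own density. These densities may have disjoint supports, and $P$ may be unrelated to all of them. The last statement applies to every analytic architecture: stability forces nearly correct input gradients, although no client observes them.

In case (B), take a narrower teacher of the same depth with $p^\star$ parameters, and pad it with zero weights. The derivative in an added parameter is either zero or a multiple of the derivative in one of the teacher's biases. So the model rank is at most $p^\star$, and $n=p^\star$ suffices. The total sample size is then $O(p^\star d+Lp^{\star2})$ at every student width.

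Memorizing fits do exist at this sample size. A single hidden layer with $N+1$ nonpolynomial neurons can fit the data and take any value at one more input (Pinkus 1999, Theorem 5.1).

In case (A), the diagonal network $h=\sum_ka_kb_kx_k$ represents an $s$-sparse target with model rank $s$. Two clients with $s$ samples each then suffice in any dimension.

The constants in Theorem 2 are not explicit. For two-layer polynomial networks they can be made so.

**Theorem 3.** *(Explicit rate) Let $h=a^\top\sigma(Wx+b)+a_0$, where $\sigma$ and $h^\star$ are polynomials of degree at most $k\ge1$. Let the inputs be i.i.d. from a log-concave $P$. There is an absolute constant $C_0$ such that, if*

$$N\ge C_0\big(nd\log(2k)+\log(1/\delta)\big),$$

*the following holds with probability at least $1-\delta$. For every width, all labels with $\frac1N\sum_{i,j}(y_{ij}-h^\star(x_{ij}))^2\le s^2$, and every linearly stable interpolator with $\eta\max_i\|H_i\|\le1$,*

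$$\mathcal R(w)\le(C_0k)^{2k}\left(\frac{N\|a\|_1^2}{\eta\,\alpha}+s^2\right).$$

*For $\nu>0$, the bound also holds almost surely for any interpolating limit of (1) with $\eta\max_i\|H_i\|\le1$.*

All proofs are in the Appendix.

### Validation of Motivation

A small example separates agreement from flatness. Let $h=\sum_{k\le3}a_kb_kx_k$, with layers $a$ and $b$, and let $h^\star(x)=x_1$ and $\eta=1/2$. Two clients hold the single inputs $(1,\epsilon,0)$ and $(1,0,\epsilon)$, where $0<\epsilon<1$.

| Interpolator | Function | Sharpness $\lVert H_i\rVert$ | Disagreement $\Delta$ |
|---|---|---|---|
| $a=b=e_1$ | $x_1$ | $2$ | $0$ |
| $a=b=\epsilon^{-1/2}(e_2+e_3)$ | $(x_2+x_3)/\epsilon$ | $2\epsilon$ | $1-(1-\epsilon)^E$ |

Every correct solution has $a_1b_1=1$, and hence sharpness at least $2$. The memorizing solution is therefore flatter than all of them. FedAvg is attracted to both rows.

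Now take $\alpha=6$ and $E\ge3/\epsilon$. The first row is still attracting. The second is linearly unstable, because $6(1-e^{-3})>4\sqrt2$.

## Discussion

**Communication Overhead.** The results require no new messages or client computation. The optional noise is added by the server after aggregation. It does not perform the selection by itself, since Theorem 2(iv) also covers small positive $\nu$.

**Sampling.** Theorem 1(b) remains true with uniformly sampled cohorts of even size and independent local minibatches, as the Appendix shows. Hence so do the test-error bounds for linearly stable interpolators. We prove attraction and almost-sure avoidance only for (1).

**Limitations.** These are selection theorems. They do not exclude divergence, oscillation, or limits with positive training loss, and the teacher's basin may shrink as $\alpha$ and $E$ grow. The required $\alpha$ can be far larger than the value $4$ used by Hu et al. (2024). ReLU networks and cross-entropy loss are not covered, so we do not claim to explain their measured accuracies.

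## Conclusion

Zero-sum mutation tests whether the clients agree about which directions their data constrain. In noiseless regression with fully connected analytic networks, generic data and enough clients, a large mutation range makes the inaccurate fits in any compact set fail this test. With enough local steps, a narrow teacher passes it. Whether FedMut reaches the surviving minima efficiently remains open.

## Appendix

The positive constants $c,C$ may change from line to line. We use two inequalities of Łojasiewicz (Bierstone and Milman 1988, Section 6).

- **(Ł1)** If $\Psi$ is analytic and $\Psi(w)=0$, then $|\Psi|^\gamma\le C|\nabla\Psi|$ near $w$ for some $\gamma<1$. By increasing $\gamma$, we may assume $\gamma\ge3/4$.
- **(Ł2)** If $D$ and $R$ are analytic on $\mathbb R^p$ and $R$ vanishes wherever $D$ does, then on each compact set $|R|\le C|D|^\theta$ for some $\theta>0$.

### The Mutation Signs

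**Lemma 1.** *Let $Y=c_0+\sum_{l,i}v^i_lc^i_l$, with fixed coefficients in a Euclidean space. Then*

$$\mathbb E|Y|^2=|c_0|^2+\frac K{K-1}\sum_{l,i}|c_l^i-\bar c_l|^2,\qquad \mathbb E|Y|^4\le12\big(\mathbb E|Y|^2\big)^2 .$$

*Proof.* The signs sum to zero, so we may assume $\bar c_l=0$. The identity follows from $\mathbb Ev^i_l=0$ and $\mathbb Ev^i_lv^j_l=-1/(K-1)$ for $i\ne j$.

The signs of a layer can be sampled by pairing the clients uniformly and tossing one fair coin per pair. Given the pairings, $|Y|$ is distributed as the norm of a Rademacher sum. Its coefficients are $c_0$ and the differences $c^i_l-c^j_l$ within pairs, and their squared norms total at most $2\mathbb E|Y|^2$. The fourth moment of such a sum is at most three times the square of this total. ∎

### Proof of Theorem 1(a)

We construct a potential and apply the finite-length argument of Absil, Mahony, and Andrews (2005). Call the interpolator $w^\circ$.

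**A potential.** Define the analytic functions

$$\Lambda_i=\eta\sum_{k=0}^{E-1}(I-\eta J_iJ_i^\top)^k,\qquad \Psi=\frac1{2K}\sum_ir_i^\top\Lambda_ir_i .$$

Since $\Lambda_i(w^\circ)\succeq\eta I$, the function $\Psi$ is comparable to $\sum_i|r_i|^2$ near $w^\circ$. Also, $\nabla^2\Psi(w^\circ)=I-\bar M$ has norm at most $1$.

Let $w^{(k)}$ be the local iterates of client $i$ from a nearby point $w$. Induction on $k\le E$ gives $|w^{(k)}-w|=O(|r_i|)$ and

$$r_i(w^{(k)})=(I-\eta J_iJ_i^\top)^kr_i+O(|r_i|^2),$$

where $r_i,J_i$ on the right are evaluated at $w$. Summing the steps gives $w-T_i(w)=J_i^\top\Lambda_ir_i+O(|r_i|^2)$. The derivative of $\Lambda_i$ contributes only $O(|r_i|^2)$ to $\nabla\Psi$. Therefore

$$w-\frac1K\sum_iT_i(w)=\nabla\Psi(w)+O(\Psi(w)).$$

By (Ł1), the error term is $o(|\nabla\Psi(w)|)$ as $w\to w^\circ$.

**One round.** As $(w_t,g_t)\to(w^\circ,0)$, mutation changes the aggregate by $\alpha Z_tg_t+o(|g_t|)$, and $\|\alpha Z_t\|\le\alpha\Delta\le1/4$. Put $\psi_t=\nabla\Psi(w_t)$. There is thus an $\epsilon_0>0$ such that, whenever $|w_t-w^\circ|$, $|w_{t-1}-w^\circ|$ and $\nu$ are at most $\epsilon_0$,

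$$g_{t+1}=-\psi_t+e_t,\qquad |e_t|\le0.26|g_t|+0.01|\psi_t|+\nu t^{-2},$$

and $\|\nabla^2\Psi\|\le1.01$ on the segment from $w_t$ to $w_{t+1}$.

We have $2\langle\psi_t,g_{t+1}\rangle=|e_t|^2-|\psi_t|^2-|g_{t+1}|^2$ and $|g_{t+1}|^2\le2|\psi_t|^2+2|e_t|^2$. Taylor's theorem then yields

$$\begin{aligned}\Psi(w_{t+1})+\tfrac18|g_{t+1}|^2-\Psi(w_t)&\le0.76|e_t|^2-0.24|\psi_t|^2\\&\le0.11|g_t|^2-0.23|\psi_t|^2+4\nu^2t^{-4}.\end{aligned}$$

The second line uses $(a+b+c)^2\le2a^2+4b^2+4c^2$.

**Finite length.** Set

$$V_t=\Psi(w_t)+\tfrac18|g_t|^2+10\nu^2t^{-2},\qquad m_t^2=|\psi_t|^2+|g_t|^2+\nu^2t^{-3}.$$

Since $t^{-2}-(t+1)^{-2}\ge t^{-3}/2$, we get $V_t-V_{t+1}\ge0.01m_t^2$. By (Ł1) and $\gamma\ge3/4$, we also have $V_t^\gamma\le Cm_t$. If $V_t=0$, the run is stationary at an interpolator. Otherwise concavity gives

$$V_t^{1-\gamma}-V_{t+1}^{1-\gamma}\ge(1-\gamma)V_t^{-\gamma}(V_t-V_{t+1})\ge c\,m_t .$$

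Because $|g_{t+1}|\le Cm_t$, the path from $w_1$ up to and including its first exit from the $\epsilon_0$-ball has length at most $CV_1^{1-\gamma}$. This bound tends to zero as $w_0,w_1\to w^\circ$ and $\nu\to0$. So for close enough starting points and small enough $\nu$, there is no exit, the run stays arbitrarily close to $w^\circ$, and it converges. Since $\psi_t\to0$, (Ł1) shows that the limit is an interpolator.

Finally, (3) is noiseless FedMut for the linear residuals $J_i(w^\circ)u$. The same argument and homogeneity show that all its solutions are bounded, uniformly in the signs. ∎

### Proof of Theorem 1(b)

Choose $i,j$ such that $D=M_i-M_j$ has norm $\Delta$. Some block $\Pi_kD\Pi_l$ has norm $s\ge\Delta/L$. As $D$ is symmetric, there are unit vectors $a$ in layer $k$ and $b$ in layer $l$ with $\Pi_kDb=sa$ and $\Pi_lDa=sb$.

Apply Lemma 1 to $\langle a,Z_tg\rangle$, keeping only layer $l$ and clients $i,j$. For every fixed $g$,

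$$\mathbb E\langle a,Z_tg\rangle^2\ge\frac{\langle a,D\Pi_lg\rangle^2}{2K(K-1)}\ge\frac{s^2}{2K^2}\langle b,g\rangle^2. \tag{4}$$

The same bound holds with $a$ and $b$ exchanged. Let

$$q_t=\mathbb E\big[\langle a,u_t-u_{t-1}\rangle^2+\langle b,u_t-u_{t-1}\rangle^2\big].$$

The matrix $Z_t$ has mean zero and is independent of the past, so (3) and (4) give

$$q_{t+1}\ge\frac{\alpha^2\Delta^2}{2K^2L^2}\,q_t. \tag{5}$$

Starting from $u_1-u_0=a$ proves the claim. ∎

For the extension in the Discussion, use a cohort of even size $K'$, and condition on it and on the minibatches. If clients $i$ and $j$ are both selected, the first bound in (4) holds with $K'$ in place of $K$ and with random local derivatives. This event has probability $K'(K'-1)/(K(K-1))$. With independent uniform minibatches, the local derivatives have means $M_i$ and $M_j$. Jensen's inequality restores (4), and hence (5).

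### Proof of Theorem 1(c)

Using vanishing noise to exclude unstable limits goes back to Pemantle (1990). The difficulty here is that a growing second moment may come from very rare events. We use a fourth-moment bound to show that these events are frequent enough.

Fix an interpolator $w^\circ$ with $\alpha\Delta\ge300KL$, and write $\omega_t=(w_t,w_{t-1})$. The derivative of one round at $(w^\circ,w^\circ)$ is the random matrix

$$A=\begin{pmatrix}\bar M+\alpha Z&-\alpha Z\\ I&0\end{pmatrix}.$$

Let $\varrho$ be the spectral radius of the map $\mathcal A(X)=\mathbb E[AXA^\top]$ on symmetric matrices. By (5), $\varrho\ge45000$.

**Lemma 2.** *There are $\delta,c>0$ with the following property. Let $\zeta_0=(\xi,0)$, with $\xi$ uniform on the unit sphere. Suppose that $|\zeta_{k+1}-A_k\zeta_k|\le\delta|\zeta_k|$, where $A_k$ is a copy of $A$ independent of $\zeta_k$. Then for all $k$,*

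$$\Pr\big(|\zeta_k|\ge c\,200^k\big)\ge c\,13^{-k}.$$

*Proof.* **Second moment.** Put $\Sigma_k=\mathbb E\zeta_k\zeta_k^\top$. Then $\|\Sigma_{k+1}-\mathcal A\Sigma_k\|\le C\delta\|\Sigma_k\|$. Let $\mathcal P$ be the spectral projection of $\mathcal A$ for the eigenvalues of modulus $\varrho$.

We claim that $\mathcal P\Sigma_0\ne0$. The matrix $Y=\Sigma_0+\mathcal A\Sigma_0$ is positive definite, because $\Sigma_0=\operatorname{diag}(I/p,0)$ and the lower right block of $\mathcal A\Sigma_0\succeq0$ is $I/p$. If $\mathcal P\Sigma_0=0$, then $\mathcal A^kY$ grows at a rate below $\varrho$. Every symmetric matrix lies between two multiples of $Y$, and $\mathcal A$ preserves order. The spectral radius would then be below $\varrho$, a contradiction.

Choose a norm in which $\mathcal A$ expands by at least $\varrho_1$ on the range of $\mathcal P$, and by at most $\varrho_2$ on its kernel, where $\varrho_1>\max(\varrho_2,0.99\varrho)$. Let $b_k$ and $b_k'$ be the norms of these two components of $\Sigma_k$, and let $\kappa=1+b_0'/b_0$. If $b_k'\le\kappa b_k$, then

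$$b_{k+1}\ge(\varrho_1-C\delta)b_k,\qquad b'_{k+1}\le(\kappa\varrho_2+C\delta)b_k .$$

For small $\delta$, the inequality $b_k'\le\kappa b_k$ therefore persists, and

$$\mathbb E|\zeta_k|^2\ge c\,(0.99\varrho)^k. \tag{6}$$

**Fourth moment.** The matrix $Q=\sum_{k\ge0}(1.01\varrho)^{-k}(\mathcal A^*)^k(I)$ satisfies $Q\succeq I$ and $\mathbb E[A^\top QA]\preceq1.01\varrho\,Q$. The matrix $A$ is affine in the signs, so Lemma 1 gives

$$\mathbb E|Q^{1/2}A\zeta|^4\le12(1.01\varrho)^2|Q^{1/2}\zeta|^4$$

for fixed $\zeta$. By Minkowski's inequality and induction, for small $\delta$,

$$\mathbb E|\zeta_k|^4\le C(12.5\varrho^2)^k. \tag{7}$$

By (6), (7) and the Paley–Zygmund inequality, $|\zeta_k|^2$ is at least half its mean with probability at least $c(0.99^2/12.5)^k\ge c\,13^{-k}$. Finally, $0.99\varrho\ge200^2$. ∎

There are finitely many sign patterns. Hence there is an open ball $\mathcal U$ around $(w^\circ,w^\circ)$ on which, for every pattern, the derivative of the round map is within $\delta$ of $A$.

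Fix $t$, and condition on all earlier rounds and on the signs of round $t$. Let $\omega'$ be the run in which $\xi_t$ is replaced by $-\xi_t$ and all other randomness is unchanged. The two runs have the same conditional law.

Put $\zeta_0=(\xi_t,0)$. If both runs lie in $\mathcal U$ at times $t+1,\dots,t+1+k$, set

$$\zeta_{k+1}=\frac{t^2}{2\nu}\big(\omega_{t+2+k}-\omega'_{t+2+k}\big).$$

Otherwise set $\zeta_{k+1}=A_k\zeta_k$, where $A_k$ uses the signs of round $t+1+k$. The later noise terms cancel in the difference, so the mean value inequality shows that Lemma 2 applies.

Let $k(t)$ be the least integer $k\ge0$ with $2\nu t^{-2}c\,200^k>\operatorname{diam}\mathcal U$. Since $2\log13/\log200<0.97$, with conditional probability at least $c't^{-0.97}$ one of the runs is outside $\mathcal U$ at some time in $[t+1,t+1+k(t)]$. Here $c'>0$ depends on $\nu$, but not on $t$ or the past. By symmetry, the true run is outside with at least half this probability.

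Take $t_1=1$ and $t_{m+1}=t_m+k(t_m)+1$. The event for $t_m$ is determined before round $t_{m+1}$. Since $t_m=O(m\log m)$, the series $\sum_mt_m^{-0.97}$ diverges. By Lévy's conditional Borel–Cantelli lemma, the run is almost surely outside $\mathcal U$ infinitely often. It therefore does not converge to any point of $\mathcal U$.

Countably many such balls cover all pairs $(w^\circ,w^\circ)$ with $\alpha\Delta(w^\circ)\ge300KL$. This proves (c). ∎

### Proof of Theorem 2

Number the inputs $x_1,\dots,x_N$, and write $\rho(w,x)=h(w,x)-h^\star(x)$. Let $\lambda_{n+1}$ denote the $(n+1)$-th largest eigenvalue, taken to be zero if $p\le n$.

**Lemma 3.** *At an interpolator with $\eta\max_i\|H_i\|\le1$, we have $\lambda_{n+1}(\bar H)\le\Delta/\eta$.*

*Proof.* The space $\ker H_1$ has codimension at most $n$, and $M_1$ is the identity on it. Also $\eta H_i\preceq I-M_i$. So a unit vector $u\in\ker H_1$ satisfies $\eta u^\top H_iu\le u^\top(M_1-M_i)u\le\Delta$. Average over $i$ and apply the min–max principle. ∎

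Cooper (2021) applies Sard's theorem to generic labels. Our labels are determined by the inputs, so we vary the inputs instead.

**Lemma 4.** *For almost all inputs, every interpolator with $\operatorname{rank}\bar H\le n$ has $\nabla_x\rho(w,x_j)\neq0$ for at most $n$ indices $j$.*

*Proof.* For $B\subset\{1,\dots,N\}$, consider the pairs $(w,X)$, with $X=(x_1,\dots,x_N)$, such that

$$\rho(w,x_j)=0\quad\text{and}\quad\nabla_x\rho(w,x_j)\ne0\qquad(j\in B).$$

They form a smooth manifold. By Sard's theorem, almost every $X$ is a regular value of the projection $(w,X)\mapsto X$ from this manifold, for all $B$ at once.

At a point over such an $X$, every variation $\dot X$ lifts to a tangent vector $(\dot w,\dot X)$. That is,

$$\langle\nabla_wh(w,x_j),\dot w\rangle=-\langle\nabla_x\rho(w,x_j),\dot x_j\rangle\qquad(j\in B).$$

The right-hand sides can be prescribed arbitrarily. Hence the gradients $\nabla_wh(w,x_j)$, $j\in B$, are linearly independent, and $|B|\le\operatorname{rank}\bar H$. ∎

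The next lemma is a form of the dimension count of Sontag (2002).

**Lemma 5.** *Let $\varphi$ be analytic on $\mathbb R^q\times\mathbb R^d$. For almost all $(x_0,\dots,x_q)$, every function $\varphi(\vartheta,\cdot)$ that vanishes at these points vanishes identically.*

*Proof.* Suppose that $\varphi(\vartheta,\cdot)\not\equiv0$ vanishes at every $x_j$. Each zero has finite order, so there are multi-indices $\beta_j$ with

$$\partial_x^{\beta_j}\varphi(\vartheta,x_j)=0,\qquad\nabla_x\partial_x^{\beta_j}\varphi(\vartheta,x_j)\ne0 .$$

For fixed $(\beta_j)$, these conditions define a submanifold of codimension $q+1$ in $\mathbb R^q\times\mathbb R^{d(q+1)}$. Its dimension is $d(q+1)-1$, so its projection to the inputs is a null set. There are countably many choices of $(\beta_j)$. ∎

**Lemma 6.** *Under Assumptions 1–3, for almost all inputs, every interpolator with $\operatorname{rank}\bar H\le n$ computes $h^\star$ on all of $\mathbb R^d$.*

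*Proof.* Let $G$ be the set of training inputs at which $\nabla_x\rho=0$. By Lemma 4, $|G|\ge N-n\ge1$. In case (A), the function $\rho(w,\cdot)$ is linear and its gradient vanishes somewhere, so it is zero.

In case (B), call a network *narrow* if it has at most $L-1$ hidden layers, each of width $n$. Zero weights allow smaller widths. A narrow network has at most

$$q=n(d+1)+(L-2)n(n+1)+n+1$$

parameters, and the condition on $K$ gives $|G|\ge q+1$.

Apply Lemma 5 to the families $\phi$ and $\phi-h^\star$, with $\phi$ narrow, for each depth and each set of $q+1$ training inputs. For almost all inputs, any member of these families that vanishes on $G$ vanishes identically. Since $h^\star$ is analytic and nonconstant, we may also assume $\nabla h^\star(x_j)\ne0$ for all $j$.

**Each hidden layer has low rank on $G$.** Fix a hidden layer with activation vector $z(x)$. Let $\delta_j$ be the gradient of the output with respect to the pre-activations of the next layer at $x_j$. For $x_j\in G$ we have $\nabla_xh(w,x_j)=\nabla h^\star(x_j)\ne0$, so the chain rule gives $\delta_j\ne0$. Choose a vector $u$ with $\langle u,\delta_j\rangle\neq0$ for all these $j$.

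Vary the next layer's weights along $ua^\top$ and its biases along $a_0u$. The derivative of the output at $x_j$ is

$$\langle u,\delta_j\rangle\big(a^\top z(x_j)+a_0\big).$$

The Jacobian of the $N$ outputs has rank at most $n$. Hence the constant function and the neurons of this layer, restricted to $G$, span a space of dimension at most $n$. Select at most $n-1$ neurons that span it together with the constant.

**The relations hold everywhere.** We show by induction over the layers that every neuron is, on all of $\mathbb R^d$, an affine combination of the selected neurons of its layer.

Suppose this holds below layer $l$. Then any neuron of layer $l$ can be computed from $x$ using only the selected neurons of earlier layers. On $G$, it equals an affine combination of the selected neurons of layer $l$. The difference between the neuron and this combination is a narrow network that vanishes on $G$. It therefore vanishes identically, which completes the induction.

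Thus $h(w,\cdot)$ is computed by a narrow network. It agrees with $h^\star$ on $G$, and hence everywhere. ∎

**Parts (i) and (ii).** Let $e_{n+1}$ be the elementary symmetric polynomial of degree $n+1$, and define

$$D(w)=\bar f(w)+e_{n+1}\big(\text{eigenvalues of }\bar H(w)\big).$$

The second term is, up to sign, a coefficient of the characteristic polynomial, so $D$ is analytic. Its zeros are exactly the interpolators with $\operatorname{rank}\bar H\le n$.

The function $\mathcal R$ is analytic because $P$ has compact support. By Lemma 6, it vanishes at the zeros of $D$. So (Ł2) and Lemma 3 give, at every interpolator in $\mathcal W$,

$$\mathcal R\le CD^\theta\le C\lambda_{n+1}(\bar H)^\theta\le C\Delta^\theta. \tag{8}$$

These constants do not involve $\alpha$, $E$ or $\nu$. By Theorem 1(b) and (c), the interpolators in (i) and (ii) satisfy $\Delta\le300KL/\alpha$. Both parts follow.

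Without Assumption 3, replace $\mathcal R$ in (8) by $e_{n+1}$ of the $N$ numbers $|\nabla_x\rho(w,x_j)|^2$. This analytic function vanishes at the zeros of $D$ by Lemma 4. It is at least the $(n+1)$-th power of the $(n+1)$-th largest of these numbers. The claimed bound follows with a smaller $\theta$.

**Parts (iii) and (iv).** The space $V=\operatorname{span}\{\nabla_wh(w^\star,x):x\in\mathbb R^d\}$ has dimension equal to the model rank, which is at most $n$. By analyticity, $\nabla_wh(w^\star,x)$ lies in a given proper subspace of $V$ only for a null set of $x$. Adding one input at a time shows that, for almost all inputs, every $H_i(w^\star)$ has range $V$.

Let $\mu>0$ be a lower bound for the nonzero eigenvalues of these matrices. Each $M_i$ is the identity on $V^\perp$, and lies between $0$ and $e^{-\eta\mu E}I$ on $V$. Hence $\Delta(w^\star)\le e^{-\eta\mu E}$, and Theorem 1(a) applies once $4\alpha\le e^{\eta\mu E}$. This proves (iii). Part (iv) is Theorem 1(a) with $\alpha=0$. ∎

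### Proof of Theorem 3

We combine the small-ball method (Mendelson 2015) with compression by neuron selection, as in Suzuki et al. (2020). Write $\|\cdot\|_P$ and $\|\cdot\|_N$ for the population and empirical $L^2$ norms.

**Comparing the norms.** Let $\mathcal F$ consist of the functions $\phi-\beta h^\star$, where $\beta\in\mathbb R$ and $\phi$ is a two-layer network of width $n+1$.

For a log-concave $P$ and a polynomial $\varphi$ of degree at most $k$ with $\|\varphi\|_P>0$, Carbery and Wright (2001) prove

$$P\big(|\varphi|\le\epsilon\|\varphi\|_P\big)\le Ck\epsilon^{1/k},$$

with $C$ absolute. So each $\varphi\in\mathcal F$ satisfies $|\varphi|\ge(2Ck)^{-k}\|\varphi\|_P$ with probability at least $1/2$.

The sets $\{x:\varphi(x)^2\ge\tau\}$ are defined by one polynomial inequality of degree at most $2k+2$ in $O(nd)$ parameters. Their VC dimension is therefore $O(nd\log(2k))$ (Goldberg and Jerrum 1995). By the VC uniform convergence theorem, with probability at least $1-\delta$, all their empirical frequencies are within $1/4$ of their probabilities. On this event,

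$$\|\varphi\|_P\le\kappa\|\varphi\|_N\quad\text{for all }\varphi\in\mathcal F,\qquad\kappa=2(2Ck)^k. \tag{9}$$

**Selecting neurons.** The empirical Gram matrix of the hidden neurons is the principal submatrix of $\bar H$ indexed by $a$. By Lemma 3, its $(n+1)$-th eigenvalue is at most $\Delta/\eta$. We claim that there are at most $n$ neurons whose span is within

$$\epsilon=\sqrt{(n+1)\Delta/\eta}$$

of every neuron in $\|\cdot\|_N$.

This is clear if the Gram matrix has rank at most $n$. Otherwise select the $n$ neurons with the largest Gram determinant, following the maximal-volume rule (Gu and Eisenstat 1996). Add any other neuron, and let $\Gamma$ be the Gram matrix of these $n+1$ neurons. If $\Gamma$ is singular, the added neuron lies in the span of the selected ones.

If $\Gamma$ is invertible, the diagonal entry of $\Gamma^{-1}$ for the added neuron is its inverse squared distance from that span. By Cramer's rule and maximality, it is the largest diagonal entry. It is thus at least

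$$\frac{\operatorname{tr}\Gamma^{-1}}{n+1}\ge\frac1{(n+1)\lambda_{\min}(\Gamma)}\ge\epsilon^{-2},$$

where the last step uses eigenvalue interlacing. This proves the claim.

**Bounding the error.** Replace each neuron by its empirical least-squares approximation in the selected span, and call the resulting network $\tilde h$. Each neuron's residual belongs to $\mathcal F$, so

$$\|h-\tilde h\|_N\le\|a\|_1\epsilon,\qquad\|h-\tilde h\|_P\le\kappa\|a\|_1\epsilon .$$

Also $\tilde h-h^\star\in\mathcal F$, and interpolation gives $\|h-h^\star\|_N\le s$. By (9), $\|\tilde h-h^\star\|_P\le\kappa(\|a\|_1\epsilon+s)$. Therefore

$$\mathcal R(w)\le\kappa^2\big(2\|a\|_1\epsilon+s\big)^2 .$$

Theorem 1(b) and (c), with $L=2$, give $\Delta\le600K/\alpha$ for the interpolators in question. Substituting this into $\epsilon$ and using $N=Kn$ completes the proof. ∎
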